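# THE LIMITS OF BAYESIAN MAP UNDER MISSPECIFIED ESTIMATING EQUATIONS

Claude

*Autonomous unpublished manuscript*

We determine the possible limits of the Bayesian maximum a posteriori (MAP) estimator in an estimating equations model that may be misspecified. The data are i.i.d. with a density and the parameter space is compact. The estimating functions are Lipschitz in the parameter, have an integrable envelope and are feasible at every parameter value. Priors must satisfy Schwartz's support condition. On any class of sampling densities of finite entropy, a functional is the limit of MAP, or of the posterior, for some such prior if and only if it is consistently estimable and its values are limits of minimizing sequences of the population empirical likelihood (EL) criterion. When the estimating functions are unbounded in every direction, as in linear regression, the second requirement is void. Every estimator with a nonrandom limit is then an asymptotic form of MAP, while EL itself can have a random limit. In that case every estimator computed from data grouped into $O(n^\rho)$ cells, $\rho<1$, is eventually equal to the MAP estimator of a fixed prior.

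## 1. Introduction.

Empirical likelihood (EL) estimates the parameter of a system of estimating equations by maximizing a multinomial likelihood subject to the equations ([14] and [16]). Other discrepancies lead to exponential tilting, Euclidean likelihood and the rest of the Cressie–Read family. These estimators agree to first order in a regular, correctly specified model, but not under misspecification.

Grendár and Judge [11] proposed to let Bayes' rule choose among them. They argued that, under the support condition of Schwartz [20], the posterior concentrates on the $L$-projections of the sampling distribution on the model. They concluded that EL is consistent under misspecification and is an asymptotic form of MAP, while its competitors in general are not. Their argument presupposes that $L$-projections exist and are finite in number. In this paper we drop that assumption and find all the limits that their criterion admits.

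To be specific, let $u(x,\theta)\in\mathbb R^J$, $\theta\in\Theta$, be the estimating functions. Let $\Phi(\theta)$ be the set of densities $q$ under which $u(\cdot,\theta)$ is integrable with mean zero. Given a sample $X_1,\ldots,X_n$ from a density $r$, the EL estimator $\hat\theta_{\rm EL}$ minimizes

$$
\hat I_n(\theta)\triangleq\inf\Big\{-\frac1n\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iu(X_i,\theta)=0\Big\}.\tag{1.1}
$$

With $K(r\|q)\triangleq\int r\log(r/q)$, the population criterion is

$$
I_r(\theta)\triangleq\inf_{q\in\Phi(\theta)}K(r\|q),\qquad I_r^*\triangleq\inf_\theta I_r(\theta).\tag{1.2}
$$

The $L$-divergence of [11] differs from $K$ by a term that does not involve $q$. Let $M(r)$ be the set of limits of sequences $\theta_j$ with $I_r(\theta_j)\to I_r^*$.

The main result (Theorem 2.2) holds for compact $\Theta$, under the Lipschitz and feasibility assumptions (A1) and (A2) below. It concerns any class $\mathcal R$ of densities of finite entropy under which the envelope of $u$ is integrable.

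> A map $T:\mathcal R\to\Theta$ is the limit of MAP, or of the posterior, for some prior satisfying the Schwartz condition on $\mathcal R$, if and only if $T$ is consistently estimable and $T(r)\in M(r)$ for every $r\in\mathcal R$.

Necessity is a Bayesian law of large numbers (BLLN) of a familiar kind. The contribution is the converse, in which one prior serves all sample sizes and all $r\in\mathcal R$. It follows that, at a positive $r$, the Schwartz condition forces EL and MAP to agree exactly when $M(r)$ is a single point.

If $u$ is unbounded in every direction, then $M(r)=\Theta$. This is so in the regression example of [11]. The Bayesian criterion then admits the generalized method of moments (GMM) and every Cressie–Read estimator, wherever they converge to constants. On a class of misspecified densities, any prior can be steered to any of these limits by an arbitrarily small change in total variation (Corollary 2.2). For a large family of estimators, MAP can be made eventually equal to the estimator (Theorem 2.3). EL, on the other hand, need not be consistent for anything (Example 2.1).

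Concentration of a misspecified posterior near the Kullback–Leibler minimizers goes back to Berk [4]; see also [12] and [21]. These results do not say which choices among the minimizers are attainable. Particular Bayesian constructions have been linked with exponentially tilted EL ([18] and [7]) and with continuously updated GMM [8]. Andrews, Barnhard and Carlson [1] obtain minimum distance pseudo-true values from sequences of priors on the degree of misspecification. Sensitivity to the prior is known in other forms: generic nonconvergence [9], and brittleness at a fixed sample size [15]. For unbounded $u$, Schennach [19] proved that misspecified EL is not root-$n$ consistent, and noted that her theorem does not exclude consistency. We know of no earlier characterization of the attainable limits.

The priors constructed here serve to decide what the Schwartz condition implies, and are not proposed for practice. We do not treat estimating functions that are discontinuous in $\theta$, or Bernstein–von Mises theorems.

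### 1.1. *Organization of the paper.*

Section 2.1 describes the approach informally. Section 2.2 sets up the framework and proves the BLLN. Its converse is proved in Section 2.3. Section 2.4 treats unbounded estimating functions, and Section 2.5 gives the exact representation of estimators as MAP.

## 2. Bayesian limits, EL and MAP.

### 2.1. *Steering the posterior.*

A density in $\Phi(\theta)$ can be multiplied by a function $\varphi\le1$, and the missing mass can be put on a set of very small measure, without disturbing the equations. This is related to the device of Bahadur and Savage [2], but it also works for bounded $u$. The data rarely visit the small set, so the likelihood acquires the factor $\prod_i\varphi(X_i)$. In this way a prior can carry an additive loss, as the generalized posteriors of [5] do by definition. We choose losses that penalize the distance from $T(r)$. They are scaled down in stages, so that the Schwartz condition holds.

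The difficulty is that a nonparametric prior learns some densities arbitrarily slowly. The cost of learning could therefore swamp any vanishing penalty. We make this cost nearly the same for all $\theta$, so that it cancels. To do so, we close the prior's building blocks under the operations used in the proof, at a controlled price in weight. Closure of this kind is familiar from universal coding (cf. [13]).

### 2.2. *BLLN for estimating equations.*

Let $\mu$ be a nonatomic probability measure on a countably generated $\sigma$-field of $\mathcal X$, and let $\mathcal P$ be the set of $\mu$-densities. Unmarked integrals are with respect to $\mu$. If $\mathcal X=\mathbb R^m$ and $\mu$ has a positive Lebesgue density, then $\mathcal P$ represents all absolutely continuous laws. Let $(\Theta,d)$ be a compact metric space and let $u$ be measurable in $x$. Throughout, we assume the following.

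**(A1)** There is a finite measurable $W\ge1$ such that $|u(x,\theta)|\le W(x)$ and $|u(x,\theta)-u(x,\theta')|\le W(x)\,d(\theta,\theta')$.

**(A2)** $\mu\{\lambda^\top u(\cdot,\theta)<0\}>0$ for every $\theta$ and every $\lambda\ne0$.

Condition (A2) holds if, for each $\theta$, the components of $u(\cdot,\theta)$ are linearly independent modulo null sets and $\Phi(\theta)$ contains a positive density.

Write $\mathrm E_rf\triangleq\int rf$, $\mathrm E_nf\triangleq n^{-1}\sum_if(X_i)$ and $f^{(n)}\triangleq\prod_{i\le n}f(X_i)$. The sampling densities are taken from

$$
\mathcal P_0\triangleq\Big\{r\in\mathcal P:\ H(r)\triangleq\int r\log r<\infty,\ \mathrm E_rW<\infty\Big\}.
$$

For measurable $A\subseteq\mathcal X^k$, the data processing inequality gives

$$
\Pr\nolimits_r\{(X_1,\ldots,X_k)\in A\}\le\frac{kH(r)+1}{\log(1/\mu^k(A))}.\tag{2.1}
$$

A prior $\Pi$ is a Borel probability measure on $\Phi\triangleq\{(\theta,q):q\in\Phi(\theta)\}$, where $\mathcal P$ has the $L^1$ topology. A jointly measurable version of $q(x)$ is fixed. The posterior $\Pi_n$ is proportional to $q^{(n)}\,d\Pi$. If $\Pi$ is discrete, with distinct atoms $(\theta_a,q_a)$ of weights $w_a$, a MAP estimate is the label $\theta_a$ of any atom that maximizes $w_aq_a^{(n)}$ (cf. [3]).

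The prior satisfies the *Schwartz condition* at $r$ if $\Pi\{K(r\|q)<I_r^*+\varepsilon\}>0$ for every $\varepsilon>0$. This is the support condition of [11]. By the usual argument of [20] (the strong law, Fubini's theorem and Fatou's lemma), it implies

$$
\liminf_n\frac1n\log\int\frac{q^{(n)}}{r^{(n)}}\,d\Pi\ge-I_r^*\qquad\text{a.s.}\tag{2.2}
$$

For a discrete prior, (2.2) also holds with the integral replaced by its largest term.

Put $e_{\theta,\lambda}\triangleq1+\lambda^\top u(\cdot,\theta)$ and

$$
\Lambda(\theta)\triangleq\{\lambda:e_{\theta,\lambda}\ge0\ \text{a.e.}\},\qquad\Gamma\triangleq\{(\theta,\lambda):\lambda\in\Lambda(\theta)\}.
$$

Each $\Lambda(\theta)$ is convex and contains $0$. Give $\Gamma$ the metric $d(\theta,\theta')+|\lambda-\lambda'|$. It is closed by (A1). It is bounded, because a limiting direction of an unbounded sequence would violate (A2). Thus $\Gamma$ is compact. By separability we may discard one null set and assume that $e_{\theta,\lambda}\ge0$ everywhere, for all points of $\Gamma$.

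Below, $C$ denotes constants that depend only on the model, and $C_r$ constants that may also depend on $r$. Let $0<\delta\le1$, and let $e,e'$ correspond to points of $\Gamma$ at distance at most $\delta^2$. Then $e\le CW$, $|e-e'|\le C\delta^2W$, and consequently

$$
\begin{aligned}
&\big|\log(e+\delta)-\log(\min(e',1/\delta)+\delta)\big|\le C\delta W,\\
&\log(e+\delta^2W)\le\log(e+\delta)+\delta W.
\end{aligned}\tag{2.3}
$$

We also use the identity

$$
e_{\theta,\lambda}+\delta=(1+\delta)\,e_{\theta,\lambda/(1+\delta)}.\tag{2.4}
$$

The first lemma completes a function to a member of the model by adding mass on small sets.

**LEMMA 2.1.** *Fix $\theta$. Let $f\ge0$ satisfy $\int fW<\infty$ and $\int fe_{\theta,\lambda}<1$ for all $\lambda\in\Lambda(\theta)$. For any $\tau_1,\tau_2,\ldots\in(0,1)$ there are $q\in\Phi(\theta)$ and sets $E_l$ with $\mu(E_l)\le\tau_l$ such that $q\ge f$, $q=f$ outside $\bigcup_lE_l$, and*

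$$
\int_{E_l}qe_{\theta,\lambda}\ge2^{-l}\Big(1-\int fe_{\theta,\lambda}\Big),\qquad\lambda\in\Lambda(\theta),\ l\ge1.
$$

PROOF. Write $u=u(\cdot,\theta)$, and let $g$ range over nonnegative functions with $\int gW<\infty$. By (A2), the convex cone of vectors $\int gu$ lies in no closed half-space, so it is $\mathbb R^J$. Hence $p(v)\triangleq\inf\{\int g:\int gu=v\}$ is finite and sublinear.

Take $v=-\int fu$. The Hahn–Banach theorem gives $\lambda$ with $p(v)=-\lambda^\top v$ and $p(v')\ge-\lambda^\top v'$ for all $v'$. The latter says that $\int ge_{\theta,\lambda}\ge0$ for every $g$, so $\lambda\in\Lambda(\theta)$. Thus $\int f+p(v)=\int fe_{\theta,\lambda}<1$, and there is a $g$ with $\int(f+g)u=0$ and $\int(f+g)<1$. Since the cone is $\mathbb R^J$, there is also a nonzero $g_0$ with $\int g_0u=0$. After adding a multiple of $g_0$ to $g$, we have $f+g\in\Phi(\theta)$.

By Lyapunov's theorem, a finite nonatomic measure with values in a Euclidean space has convex range ([17], Theorem 5.5). So there are sets $E_l$ with

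$$
\int_{E_l}(1,g,gW,gu)=\tau_l\int(1,g,gW,gu).
$$

The function $q=f+\sum_l2^{-l}\tau_l^{-1}g1_{E_l}$ has the required properties. □

The next lemma contains the known duality for (1.2) (cf. [6]), in the form that we need.

**LEMMA 2.2.** *Let $h\ge0$, $\int h\le1$ and $0<\delta\le1$. For every $\theta$ there is $\lambda\in\Lambda(\theta)$ such that $f=h/(e_{\theta,\lambda}+\delta^2W)$ satisfies the hypotheses of Lemma 2.1. Moreover, if $\mathrm E_rW<\infty$, then $I_r(\theta)=\sup_{\lambda\in\Lambda(\theta)}\mathrm E_r\log e_{\theta,\lambda}<\infty$ and*

$$
I_r(\theta)\le\max_{\lambda\in\Lambda(\theta)}\mathrm E_r\log(e_{\theta,\lambda}+\delta)\le I_r(\theta)+\delta.\tag{2.5}
$$

PROOF. We may assume $\int h>0$. Let $\lambda$ maximize $\int h\log(e_{\theta,\lambda}/W+\delta^2)$ over $\Lambda(\theta)$. The logarithm and its gradient are bounded. Differentiating toward any $\lambda'\in\Lambda(\theta)$ gives

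$$
\int fe_{\theta,\lambda'}\le\int fe_{\theta,\lambda}<\int h\le1.
$$

Also $\int fW\le\delta^{-2}$. This proves the first claim.

Let $S$ be the supremum in the second claim. It is finite because $e_{\theta,\lambda}\le CW$. For $q\in\Phi(\theta)$, each $qe_{\theta,\lambda}$ is a probability density, so $K(r\|q)\ge S$. Conversely, the first claim with $h=r$ and Lemma 2.1 give a $q\in\Phi(\theta)$ with

$$
K(r\|q)\le\mathrm E_r\log(e_{\theta,\lambda}+\delta^2W)\le S+\delta+\delta\mathrm E_rW,
$$

by (2.3) and (2.4). Hence $I_r(\theta)=S$, and (2.5) follows from (2.4). □

**LEMMA 2.3.** *Let $r\in\mathcal P_0$, let $\Pi$ be any prior, and let $B\subseteq\Phi$ and $\psi:\mathcal X\to[1/2,1]$ be measurable. Suppose that $\int q\psi e_{\theta,\lambda}\le c$ whenever $(\theta,q)\in B$ and $\lambda\in\Lambda(\theta)$. Then, almost surely,*

$$
\limsup_n\frac1n\log\int_B\frac{q^{(n)}}{r^{(n)}}\,d\Pi\le-\inf_{(\theta,q)\in B}I_r(\theta)-\mathrm E_r\log\psi+\log c.
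$$

PROOF. Take a finite $\delta^2$-net of $\Gamma$. To a net point with function $e'$ attach $g=(e'-C\delta^2W)_++\delta$. If $(\theta,\lambda)\in\Gamma$ is within $\delta^2$ of that point, then

$$
g\le e_{\theta,\lambda}+\delta\le g(1+2C\delta W).
$$

For $(\theta,q)\in B$, use the maximizing $\lambda$ in (2.5). This shows that $B$ is covered by finitely many sets $B_g=\{\int q\psi g\le c(1+\delta)\}$, for each of which $\mathrm E_r\log g\ge\inf_BI_r-C_r\delta$. The expectation of

$$
(\psi g)^{(n)}\int_{B_g}\frac{q^{(n)}}{r^{(n)}}\,d\Pi
$$

is at most $c^n(1+\delta)^n$. By Markov's inequality and the Borel–Cantelli lemma, this variable is eventually at most $n^2c^n(1+\delta)^n$. Apply the strong law to $\log(\psi g)$ and let $\delta\downarrow0$. □

**THEOREM 2.1 (BLLN).** *Assume (A1) and (A2). Let $r\in\mathcal P_0$, let $\Pi$ satisfy the Schwartz condition at $r$, and let $F\subseteq\Theta$ be closed and disjoint from $M(r)$. Then, almost surely:*

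1. *$\Pi_n(\theta\in F)\to0$ exponentially fast;*
2. *if $\Pi$ is discrete, then eventually no MAP estimate lies in $F$;*
3. *if $r>0$ a.e., then eventually $\hat\theta_{\rm EL}\notin F$.*

PROOF. By compactness, $\inf_FI_r>I_r^*$. Claims 1 and 2 follow from (2.2) and Lemma 2.3 with $\psi=1$ and $c=1$.

For claim 3 we use the dual form of (1.1): $\hat I_n(\theta)$ is the supremum of $\mathrm E_n\log e_{\theta,\lambda}$ over all $\lambda\in\mathbb R^J$ for which $e_{\theta,\lambda}$ is positive on the sample (cf. [14]). Fix $\delta$. By (2.3), a finite net and the strong law, eventually

$$
\sup_\Gamma|(\mathrm E_n-\mathrm E_r)\log(e_{\theta,\lambda}+\delta)|\le C_r\delta.
$$

By (2.4) and (2.5), it follows that $\hat I_n\ge I_r-C_r\delta$ on $\Theta$.

Now fix $\theta$. The closed convex sets $\{\lambda:e_{\theta,\lambda}(X_i)\ge0,\ i\le n\}$ decrease almost surely to the compact set $\Lambda(\theta)$, because $r>0$. They therefore eventually lie within $\delta^2$ of it. Thus, eventually,

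$$
\hat I_n(\theta)\le\sup_{\lambda\in\Lambda(\theta)}\mathrm E_n\log(e_{\theta,\lambda}+\delta^2W)\le I_r(\theta)+C_r\delta.
$$

Apply this along a minimizing sequence of $I_r$. We get $I_r(\hat\theta_{\rm EL})\to I_r^*$, which proves claim 3. □

### 2.3. *The converse of the BLLN.*

Call $T:\mathcal R\to\Theta$ *estimable* if there are estimators $T_n(X_1,\ldots,X_n)$ that converge in probability to $T(r)$ under every $r\in\mathcal R$. No continuity of $T$, and no rate or uniformity, is required. We say that the posterior converges to $T(r)$ if $\Pi_n\{d(\theta,T(r))\ge\varepsilon\}\to0$ for every $\varepsilon>0$.

**THEOREM 2.2.** *Assume (A1) and (A2). For any $\mathcal R\subseteq\mathcal P_0$ and $T:\mathcal R\to\Theta$, the following are equivalent.*

*(a) There is a prior such that, at every $r\in\mathcal R$, the Schwartz condition holds and the posterior converges to $T(r)$ in probability.*

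*(b) There is a discrete prior such that, at every $r\in\mathcal R$, the Schwartz condition holds and the MAP estimator converges to $T(r)$ in probability.*

*(c) $T$ is estimable and $T(r)\in M(r)$ for every $r\in\mathcal R$.*

*Under (c), one discrete prior gives both (a) and (b), with almost sure convergence, and satisfies the Schwartz condition on all of $\mathcal P_0$.*

The restriction to finite entropy loses nothing. Suppose that a prior with mean density $\bar q$ satisfies the Schwartz condition at an $r$ with $\mathrm E_rW<\infty$. Convexity of $K$ gives $K(r\|\bar q)<\infty$. All such $r$ therefore have finite entropy once $\mu$ is replaced by the equivalent measure $\frac12(1+\bar q)\mu$, and this replacement changes neither the model nor $I_r$.

We first express an estimable functional through additive losses.

**LEMMA 2.4.** *Let $T$ be estimable on $\mathcal R\subseteq\mathcal P_0$. There are finite sets $\mathcal Z_k$, constants $b_k$, measurable functions $1\le\ell_{k,\theta,z}\le b_k$ for $\theta\in\Theta$ and $z\in\mathcal Z_k$, and numbers $\gamma_k(r)$ such that, for every $r\in\mathcal R$,*

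$$
\sup_\theta\Big|\min_{z\in\mathcal Z_k}\mathrm E_r\ell_{k,\theta,z}-\gamma_k(r)-d(\theta,T(r))\Big|\to0.
$$

PROOF. Choose a finite partition of $\mathcal X$ and an estimator $T_k'$, depending only on the cells of the $k$ observations, with $\mu^k\{d(T_k,T_k')>1/k\}\le e^{-k^2}$. This is possible because $\Theta$ is compact and finite unions of rectangles approximate every measurable subset of $\mathcal X^k$. By (2.1), $T_k'$ is consistent on $\mathcal R$.

Let $p$ be the vector of cell probabilities, and let $D(\theta,p)$ be the expectation of $d(\theta,T_k')$. At the cell probabilities of $r$, it converges to $d(\theta,T(r))$ uniformly in $\theta$ as $k\to\infty$. For fixed $k$ it is a polynomial in $p$, with coefficients bounded uniformly in $\theta$. Hence $D(\theta,p)-B_k|p|^2$ is concave on the simplex for all $\theta$, if $B_k$ is large.

Let $\mathcal Z_k$ be a sufficiently fine finite subset of the simplex. The minimum of the tangent planes at the points of $\mathcal Z_k$ is then within $1/k$ of this concave function, uniformly in $\theta$ and $p$. Every affine function of $p$ is the expectation of a function that is constant on cells. Adding a common constant to these functions gives the $\ell_{k,\theta,z}$. That constant and $-B_k|p|^2$ make up $\gamma_k(r)$. □

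PROOF OF THEOREM 2.2. Under (a) or (b), Theorem 2.1 gives $T(r)\in M(r)$, since $M(r)$ is closed. Under (b), MAP is itself a consistent estimator. Under (a), a $1/n$-minimizer of $\theta'\mapsto\int d(\theta',\theta)\,d\Pi_n$ in a countable dense set is one. Thus each of (a) and (b) implies (c).

Now assume (c).

*Step 1: stages.* With the functions of Lemma 2.4, put

$$
\eta_k=\frac1{kb_k},\qquad\delta_k=\frac{\eta_k}k,\qquad\varphi_{k,\theta,z}=\exp(-\eta_k\ell_{k,\theta,z})\in[e^{-1/k},e^{-\eta_k}].
$$

Choose a finite $\Theta_k\subseteq\Theta$ such that every $\theta$ has a $\theta'\in\Theta_k$ with

$$
d(\theta,\theta')+d_{\rm H}(\Lambda(\theta),\Lambda(\theta'))\le\delta_k^2.
$$

Here $d_{\rm H}$ is the Hausdorff distance, under which the compact subsets of a ball are totally bounded. By (2.3) and (2.5), such a pair satisfies

$$
|I_r(\theta)-I_r(\theta')|\le C_r\delta_k.\tag{2.6}
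$$

For $\theta\in\Theta_k$, let $\Lambda_k(\theta)$ be a finite $\delta_k^2$-net in $\Lambda(\theta)$. Let $S_k$ be the number of triples $(\theta,z,\lambda)$ with $\theta\in\Theta_k$, $z\in\mathcal Z_k$ and $\lambda\in\Lambda_k(\theta)$. Put $c_k=2^{-k-1}/S_k$.

*Step 2: atoms.* We construct a countable forest. Each node $t$ carries a weight $v_t$ and a function $h_t\ge0$ with $\int h_t\le1$.

The roots $i=1,2,\ldots$ have weights $2^{-i-1}$. Their functions are the normalized, positive, rational-valued step functions on an increasing sequence of finite partitions that generates the $\sigma$-field. If $r_j$ is the conditional expectation of $r\in\mathcal P_0$ on the $j$th partition, then $K(r\|r_j)=H(r)-H(r_j)\to0$. Hence

$$
\inf_iK(r\|h_i)=0.\tag{2.7}
$$

For each node $t$, each $k$, each $\theta\in\Theta_k$ and each $z\in\mathcal Z_k$, we create an atom $a=(t,k,\theta,z)$, of stage $k$ and label $\theta_a=\theta$. Abbreviate $\varphi=\varphi_{k,\theta,z}$ and $\delta=\delta_k$. Let $\lambda_a$ be given by Lemma 2.2 for $h_t$, and put

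$$
f_a=\frac{\varphi h_t}{e_{\theta,\lambda_a}+\delta^2W}.
$$

Apply Lemma 2.1 to $f_a$ with $\tau_l=v_tc_k\exp(-\delta^{-2}-4^l)$. This gives $q_a\in\Phi(\theta)$ and sets $E_{a,l}$, with union $E_a$, such that

$$
\int_{E_{a,l}}q_ae_{\theta,\lambda}\ge2^{-l}(1-e^{-\eta_k}),\qquad\lambda\in\Lambda(\theta).\tag{2.8}
$$

For each $\lambda\in\Lambda_k(\theta)$, give $t$ a child $(a,\lambda)$ with weight $v_tc_k$ and function

$$
h_{a,\lambda}=\frac{q_a(e_{\theta,\lambda}+\delta)}{(1+\delta)^2}\big(\varphi^{-1}1_{E_a^c}+\delta1_{E_a}\big).\tag{2.9}
$$

Its integral is at most $1$. Indeed, before division by $(1+\delta)^2$, the part over $E_a^c$ is at most $1+\delta$ by Lemma 2.2 and (2.4), and the part over $E_a$ is at most $\delta(1+\delta)$.

The children of a node have half its weight in total, so $\sum_tv_t=1$. The atoms can be created in a sequence in which ancestors come first. Decreasing the $\tau_l$ yields infinitely many different $q_a$, so we may take all the $q_a$ distinct.

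Let $E^k_l$ be the union of the $E_{a,l}$ over the atoms of stage $k$, and let $E^k=\bigcup_lE_l^k$. Then

$$
\mu(E_l^k)\le\exp(-4^l),\qquad\mu(E^k)\le\exp(-\delta_k^{-2}).\tag{2.10}
$$

*Step 3: the prior.* Let $\mathcal F_k$ consist of the finitely many bounded functions

$$
\log\varphi_{k,\theta,z},\qquad\log(\min(e_{\theta,\lambda},1/\delta_k)+\delta_k),\qquad\log(3/\delta_k)\,1_{E^k},
$$

for the triples counted by $S_k$. Choose increasing integers $N_k\ge\delta_k^{-2}$ with $\log(1/c_k)\le N_k\delta_k$ and

$$
\sup_{r\in\mathcal P}\Pr\nolimits_r\Big\{\sup_{n\ge N_k}\max_{f\in\mathcal F_k}|\mathrm E_nf-\mathrm E_rf|>\delta_k\Big\}\le2^{-k}.\tag{2.11}
$$

Hoeffding's inequality makes this possible. Give $a=(t,k,\theta,z)$ the weight

$$
w_a=v_tc_ke^{-kN_k}.
$$

Stage $k$ has total weight at most $e^{-kN_k}$. The prior $\Pi$ is obtained by normalization, which affects neither the posterior nor MAP.

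For $r\in\mathcal P_0$, the bound $q_a\ge f_a$ gives

$$
K(r\|q_a)\le K(r\|h_t)+1/k+I_r(\theta_a)+C_r\delta_k.
$$

By (2.6) and (2.7), the Schwartz condition holds at $r$.

Now fix $r\in\mathcal R$ and $\varepsilon>0$. Let $\|\cdot\|$ denote either the sum or the supremum of a family of nonnegative numbers. It suffices to prove, for both meanings, that

$$
\big\|w_aq_a^{(n)}:d(\theta_a,T(r))\ge\varepsilon\big\|=o\big(\|w_aq_a^{(n)}:\text{all }a\|\big)\qquad\text{a.s.}\tag{2.12}
$$

*Step 4: cancelling the cost of learning.* Put $V_n=\|v_th_t^{(n)}:\text{all }t\|$. It is almost surely positive and finite. By (2.11) and the strong law, almost surely the following hold for all large $k$ and all $n\ge N_k$: the deviations in (2.11) are at most $\delta_k$, and $\mathrm E_nW\le2\mathrm E_rW$. For these $k$ and $n$, and for $\theta\in\Theta_k$, (2.3) and (2.5) give

$$
\sup_{\lambda\in\Lambda(\theta)}\mathrm E_n\log(e_{\theta,\lambda}+\delta_k^2W)\le I_r(\theta)+C_r\delta_k,\tag{2.13}
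$$

$$
\max_{\lambda\in\Lambda_k(\theta)}\mathrm E_n\log(e_{\theta,\lambda}+\delta_k)\ge I_r(\theta)-C_r\delta_k.\tag{2.14}
$$

Let $A_n(k,\theta,z)=\|v_tq_{(t,k,\theta,z)}^{(n)}:\text{all }t\|$. We claim that

$$
\Big|\frac1n\log\frac{A_n(k,\theta,z)}{V_n}+I_r(\theta)+\eta_k\mathrm E_r\ell_{k,\theta,z}\Big|\le C_r\delta_k.\tag{2.15}
$$

The lower bound on $A_n$ follows from $q_a\ge f_a$ and (2.13). For the upper bound, take the maximizing $\lambda$ in (2.14), which does not depend on $t$. Since $\varphi_{k,\theta,z}\ge1/3$, (2.9) implies

$$
q_a\le h_{a,\lambda}\,\frac{(1+\delta_k)^2\,\varphi_{k,\theta,z}}{e_{\theta,\lambda}+\delta_k}\,(3/\delta_k)^{1_{E^k}}.
$$

As $t$ varies, the children $(a,\lambda)$ are distinct nodes with weights $v_tc_k$. Therefore

$$
\|v_th_{a,\lambda}^{(n)}:\text{all }t\|\le V_n/c_k\le V_ne^{n\delta_k}.
$$

Also $\log(3/\delta_k)\,\mathrm E_n1_{E^k}\le C_r\delta_k$, by (2.1), (2.10) and (2.11). This proves (2.15).

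*Step 5: comparison within a stage.* In this step, $o(1)$ refers to $k\to\infty$. If $d(\theta,T(r))\ge\varepsilon$, then Lemma 2.4 gives, uniformly in $\theta$ and $z$,

$$
I_r(\theta)+\eta_k\mathrm E_r\ell_{k,\theta,z}\ge I_r^*+\eta_k\{\gamma_k(r)+\varepsilon-o(1)\}.
$$

Because $T(r)\in M(r)$, (2.6) provides $\theta_k\in\Theta_k$ with $\theta_k\to T(r)$ and $I_r(\theta_k)\le I_r^*+C_r\delta_k$. Since $\delta_k=o(\eta_k)$, the best choice $z_k$ satisfies

$$
I_r(\theta_k)+\eta_k\mathrm E_r\ell_{k,\theta_k,z_k}\le I_r^*+\eta_k\{\gamma_k(r)+o(1)\}.
$$

There are at most $S_k\le e^{n\delta_k}$ pairs $(\theta,z)$. Hence, by (2.15), there is almost surely a $k_1$ such that for $k\ge k_1$ and $n\ge N_k$,

$$
\|A_n(k,\theta,z):d(\theta,T(r))\ge\varepsilon\|\le e^{-n\eta_k\varepsilon/2}A_n(k,\theta_k,z_k).
$$

Moreover $n\eta_k\ge\sqrt n$. Multiply by $c_ke^{-kN_k}$ and take $\|\cdot\|$ over these stages. Their contribution to the left side of (2.12) is at most $e^{-\varepsilon\sqrt n/2}$ times the total.

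*Step 6: the remaining stages.* Let $k(n)=\min\{k:N_k>n\}$, which tends to infinity. The stages $k\ge k(n)$ have total weight at most $2e^{-nk(n)}$. By Markov's inequality and the Borel–Cantelli lemma, they eventually contribute at most $2n^2e^{-nk(n)}r^{(n)}$. This is negligible by (2.2).

Finally, fix any stage $k$ and put $\alpha=2^{-l}(1-e^{-\eta_k})$. By (2.1) and (2.10), we can choose $l$ so that

$$
\mathrm E_r1_{E_l^k}\le(H(r)+1)4^{-l}<\alpha/2.
$$

By (2.8), Lemma 2.3 applies to the atoms of stage $k$ with $\psi=1-\frac121_{E_l^k}$ and $c=1-\alpha/2$. Their exponential rate is therefore at most

$$
-I_r^*+\tfrac\alpha2(\log2-1)<-I_r^*.
$$

By (2.2), almost surely every fixed stage is negligible. In particular, so are the finitely many stages below $k_1$. This proves (2.12). □

The theorem settles when the equivalence asserted in [11] holds.

**COROLLARY 2.1.** *Assume (A1) and (A2).*

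*(i) Let $r\in\mathcal P_0$ be positive. Then $d(\hat\theta_{\rm MAP},\hat\theta_{\rm EL})\to0$ in probability for every discrete prior satisfying the Schwartz condition at $r$ if and only if $M(r)$ is a single point.*

*(ii) There is a discrete prior, satisfying the Schwartz condition on $\mathcal P_0$, for which this convergence holds at every positive $r\in\mathcal P_0$ under which $\hat\theta_{\rm EL}$ converges in probability to a constant.*

PROOF. If $M(r)$ is a point, apply Theorem 2.1. Otherwise Theorem 2.2, with $\mathcal R=\{r\}$, gives two priors with different MAP limits, and these cannot both agree with EL. For (ii), the limit of EL is estimable by definition, and it lies in $M(r)$ by Theorem 2.1. □

### 2.4. *Unbounded estimating functions.*

Consider the following strengthening of (A2), which is the kind of unboundedness studied in [19].

**(A3)** For every $\theta$ and every $\lambda\neq0$, the function $\lambda^\top u(\cdot,\theta)$ is not essentially bounded below.

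It holds for linear regression and linear instrumental variables when all variables range over the real line. It is a condition on the model, and does not require $r$ to have unbounded support. Under (A3), $\Lambda(\theta)=\{0\}$. Hence $I_r\equiv0$ and $M(r)=\Theta$.

**COROLLARY 2.2.** *Assume (A1) and (A3), and let $T$ be any estimable map on $\mathcal R\subseteq\mathcal P_0$.*

*(i) There is a discrete prior, satisfying the Schwartz condition on $\mathcal P_0$, whose posterior and MAP converge almost surely to $T(r)$ for every $r\in\mathcal R$.*

*(ii) Suppose also that $\mathrm E_ru(\cdot,\theta)\ne0$ whenever $r\in\mathcal R$ and $\theta\ne T(r)$. Then every prior is arbitrarily close in total variation to one that satisfies the Schwartz condition on $\mathcal P_0$ and whose posterior converges almost surely to $T(r)$ for every $r\in\mathcal R$.*

PROOF. Theorem 2.2 gives a prior $\Pi^1$ as in (i). For (ii), let $\Pi^0$ be any prior and let $0<\kappa<1$. By dominated convergence, there are $L_j\uparrow\infty$ such that the set

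$$
B=\Big\{(\theta,q):\int_{\{W>L_j\}}q|u(\cdot,\theta)|\le1/j\ \text{ for all }j\Big\}
$$

has $\Pi^0(B)\ge1-\kappa$. The prior $(1-\kappa)\Pi^0(\cdot\mid B)+\kappa\Pi^1$ is within $2\kappa$ of $\Pi^0$ and satisfies the Schwartz condition.

Fix $r\in\mathcal R$ and a nonempty set $F=\{\theta:d(\theta,T(r))\ge\varepsilon\}$. By (2.2), it is enough to show that $\int_{B\cap\{\theta\in F\}}q^{(n)}/r^{(n)}\,d\Pi^0$ decays exponentially.

Let $c=\min_F|\mathrm E_ru(\cdot,\theta)|>0$. Choose $j$ so that both $1/j$ and $\mathrm E_rW1_{\{W>L_j\}}$ are below $c/4$. For $\theta_0\in F$, let $\xi$ be the unit vector along $\mathrm E_ru(\cdot,\theta_0)$, and put

$$
f=\xi^\top u(\cdot,\theta_0)1_{\{W\le L_j\}}-c/2.
$$

This function is bounded and $\mathrm E_rf>0$. On the other hand, $\int qf\le0$ for all $(\theta,q)\in B$ with $d(\theta,\theta_0)\le c/(4L_j)$. For small $s>0$, the function $g=1+sf$ therefore satisfies $\mathrm E_r\log g>0$ and $\int qg\le1$ on that set. The Markov argument of Lemma 2.3 gives exponential decay there, and finitely many such balls cover $F$. □

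Since a constant is estimable, under (A3) the Schwartz condition does not guarantee consistency even in a correctly specified model. This does not conflict with the consistency of a discrete prior at its own atoms. By (2.1), (2.8) and (2.10), our atoms have infinite entropy and so lie outside $\mathcal P_0$.

The next example shows that the convergence assumption in Corollary 2.1(ii) can fail. Its mechanism, one dominant EL weight, was identified for a single equation by Ghosh and Chaudhuri [10].

**EXAMPLE 2.1.** Let $\mu$ be a product of two Cauchy laws, let $\Theta=[-1,1]$, and let $u((y,z),\theta)=(y-\theta,z)$. Let $Z\sim N(1,1)$ and $Y=ZG$, where $G\sim N(0,1)$ is independent of $Z$. Conditions (A1) and (A3) hold. The sampling density is positive a.e., belongs to $\mathcal P_0$ and has all moments. We show that $\hat\theta_{\rm EL}$ converges in law to a standard normal variable clipped to $[-1,1]$.

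The optimal weights under the second equation alone are $p_i=1/\{n(1+\lambda Z_i)\}$. Since $\hat I_n$ is convex, $\hat\theta_{\rm EL}$ is $\sum_ip_iY_i$ clipped to $[-1,1]$, for large $n$.

Let $Z_{i^*}=-m$ be the smallest $Z_i$. By standard normal extreme value theory, $m/\sqrt{2\log n}\to1$ in probability, and the gap to the next observation exceeds $1/\log n$ with probability tending to one. On that event, and when the sample mean is positive, we have $0<\lambda<1/m$. Hence

$$
np_i\le m\log n\quad(i\ne i^*),\qquad|np_i-1|\le2|Z_i|/m\quad(|Z_i|\le m/2).
$$

Also $\mathrm E_n|Z|1_{\{|Z|>m/2\}}=O_P(n^{-1/5})$. It follows that $\sum_{i\ne i^*}p_iZ_i\to1$ and $\sum_{i\ne i^*}p_i^2Z_i^2\to0$ in probability. The constraint then gives $p_{i^*}Z_{i^*}\to-1$. Given the $Z_i$, the sum $\sum_ip_iY_i$ is centered normal with variance $\sum_ip_i^2Z_i^2\to1$, which proves the claim.

In the same example, Euclidean likelihood with signed weights gives the regression estimator $\bar Y-s_{YZ}\bar Z/s_{ZZ}$, clipped to $\Theta$, where $s$ denotes sample covariance. It converges to $0$. By Corollary 2.2 it is an asymptotic form of MAP, whereas EL has no pseudo-true value.

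### 2.5. *Exact representation as MAP.*

Under (A3), MAP can reproduce an estimator itself, whether or not the estimator converges. The two then have the same limit laws at every scale.

**THEOREM 2.3.** *Assume (A1) and (A3). Let $\mathcal Z_n$ be finite sets with $\log|\mathcal Z_n|=O(n^\rho)$ for some $0<\rho<1$. Let $\ell_{n,z}$, $z\in\mathcal Z_n$, be bounded measurable functions, and let $\vartheta_n:\mathcal Z_n\to\Theta$ be arbitrary. There is a discrete prior, satisfying the Schwartz condition on $\mathcal P_0$, with the following property. For every $r\in\mathcal P_0$, almost surely for all large $n$, the MAP estimates are exactly the values $\vartheta_n(z)$ at the minimizers $z$ of $\mathrm E_n\ell_{n,z}$.*

PROOF. Rescale so that $0\le\ell_{k,z}\le1$. Take $0<\beta<1-\rho$ and $\varepsilon_k=k^{-\beta}$. Define $\pi_1=1$ and

$$
\log\pi_{k+1}=\log\pi_k-(k+\tfrac12)(\varepsilon_k-\varepsilon_{k+1}).
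$$

Then $-\log\pi_k\asymp k^{1-\beta}$, so $\sum_k\pi_k|\mathcal Z_k|<\infty$. The sequence $k\mapsto\log\pi_k-n\varepsilon_k$ has increments $(n-k-\frac12)(\varepsilon_k-\varepsilon_{k+1})$. It is therefore largest at $k=n$, by a margin of order $n^{-1-\beta}$.

Put $c_k=2^{-k-1}/|\mathcal Z_k|$ and $\alpha_k=1-e^{-\varepsilon_k}$. Build a forest with the same roots as in Step 2. For $a=(t,k,z)$, apply Lemma 2.1 at $\theta_a=\vartheta_k(z)$ to

$$
f_a=h_t\exp\{-\varepsilon_k-k^{-4}(\ell_{k,z}+W)\},\qquad\tau_l=v_tc_k\exp(-e^{3k}-4^l).
$$

The lemma applies because $\Lambda(\theta_a)=\{0\}$. As before, we take the $q_a$ distinct and define $E_a$, $E_l^k$ and $E^k$. Since $\int_{E_a}q_a\ge\alpha_k$, the function

$$
h_a=q_a\,\frac{1-\frac121_{E_a}}{1-\alpha_k/2}
$$

has integral at most $1$. It becomes a child of $t$, with weight $v_tc_k$. Give the atom the weight $w_a=v_t\pi_k$, and normalize. The Schwartz condition follows from $q_a\ge f_a$ and (2.7).

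Fix $r\in\mathcal P_0$ and let $V_n=\max_tv_th_t^{(n)}$. By (2.1), $\mathrm E_r1_{E^k}\le C_re^{-3k}$. We consider three ranges of $k$.

*Stages $k\ge\log n$.* The probability that the first $n$ observations meet any of these sets $E^k$ is $O(n^{-2})$. So eventually $q_a^{(n)}=f_a^{(n)}$ for all their atoms. Each term $w_aq_a^{(n)}$ of stage $k$ is then at most $V_n\pi_ke^{-n\varepsilon_k}$. The largest term with indices $(n,z)$ equals

$$
V_n\pi_n\exp\{-n\varepsilon_n-n^{-3}\mathrm E_n(\ell_{n,z}+W)\}.
$$

The last correction is $O(n^{-3})$, which is smaller than the margin. Thus the maximum over this range is attained only at stage $n$, and precisely at the minimizing $z$. It is at least $V_n\exp(-O(n^{1-\beta}))$.

*Stages $k_0\le k<\log n$.* Choose $k_0$ so that $\mathrm E_r1_{E^k}\le\alpha_k/8$ for $k\ge k_0$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $\mathrm E_n1_{E^k}\le\alpha_k/4$ throughout this range. Then

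$$
w_aq_a^{(n)}\le v_th_a^{(n)}(1-\alpha_k/2)^n\,2^{n\alpha_k/4}\le V_nc_k^{-1}e^{-n\alpha_k/4}.
$$

Here $\alpha_k\ge1/(2\log n)$ and $\log(1/c_k)=O(\log n)$. These terms are eventually smaller than the maximum at stage $n$.

*Stages $k<k_0$.* Lemma 2.1 gives $\int_{E_{a,l}}q_a\ge2^{-l}\alpha_k$, and $\mu(E_l^k)\le\exp(-4^l)$. The last argument of Step 6 therefore shows that each of these stages is negligible relative to the largest term. □

Two choices of loss show the scope of the theorem.

First, let $b_n(x)$ be the vector of indicators of a partition into $O(n^{\rho'})$ cells, with $\rho'<\rho$. Let $\mathcal Z_n$ be the set of possible relative frequencies, and let $\ell_{n,z}=|z-b_n|^2$. The unique minimizer is the observed vector of frequencies. Thus every estimator computed from the cell counts is eventually equal to MAP.

Second, consider a saddle-point estimator $\arg\min_\theta\max_\lambda\mathrm E_ng_n(\cdot,\theta,\lambda)$ with $g_n$ bounded. Let $\theta$ range over a grid of $O(n^{\rho/2})$ points and $\lambda$ over a grid of $\exp O(n^{\rho/2})$ points. Take

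$$
z=(\theta,(\lambda_{\theta'})_{\theta'\ne\theta}),\qquad\ell_{n,z}=-\sum_{\theta'\ne\theta}g_n(\cdot,\theta',\lambda_{\theta'}),\qquad\vartheta_n(z)=\theta.
$$

Minimizing over the multipliers leaves $\max_\lambda\mathrm E_ng_n(\cdot,\theta,\lambda)$, up to a term that does not depend on $\theta$. This covers the dual forms of EL, exponential tilting and the other Cressie–Read estimators, when they are computed on such grids with the summands clipped at arbitrarily high levels. Under (A1) and (A3), each of them is eventually the MAP estimator of a fixed proper prior that satisfies the Schwartz condition.

## REFERENCES

[1] ANDREWS, I., BARNHARD, H. and CARLSON, J. (2026). True and pseudo-true parameters. Available at arXiv:2604.15563.

[2] BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

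[3] BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

[4] BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

[5] BISSIRI, P. G., HOLMES, C. C. and WALKER, S. G. (2016). A general framework for updating belief distributions. *J. Roy. Statist. Soc. Ser. B* **78** 1103–1130.

[6] BORWEIN, J. M. and LEWIS, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* **3** 248–267.

[7] CHIB, S., SHIN, M. and SIMONI, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* **113** 1656–1668.

[8] FLORENS, J.-P. and SIMONI, A. (2021). Gaussian processes and Bayesian moment estimation. *J. Bus. Econom. Statist.* **39** 482–492.

[9] FREEDMAN, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

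[10] GHOSH, S. and CHAUDHURI, S. (2019). Maximum likelihood under constraints: Degeneracies and random critical points. Available at arXiv:1910.01396.

[11] GRENDÁR, M. and JUDGE, G. (2009). Asymptotic equivalence of empirical likelihood and Bayesian MAP. *Ann. Statist.* **37** 2445–2457.

[12] KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

[13] LI, M. and VITÁNYI, P. (2008). *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. Springer, New York.

[14] OWEN, A. (2001). *Empirical Likelihood*. Chapman & Hall/CRC Press, New York.

[15] OWHADI, H., SCOVEL, C. and SULLIVAN, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Stat.* **9** 1–79.

[16] QIN, J. and LAWLESS, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22** 300–325.

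[17] RUDIN, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill, New York.

[18] SCHENNACH, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* **92** 31–46.

[19] SCHENNACH, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* **35** 634–672.

[20] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[21] SHALIZI, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3** 1039–1074.
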